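# On saddle points and the sharp convergence rate of sum-of-squares duals for polynomial second-order cone programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study second-order cone programs with polynomial data, possibly with semidefinite constraints, under the Archimedean condition. We prove that the error of the $r$th sum-of-squares dual is at most $\gamma(c)+Cc\,r^{-4}$. Here $\gamma(c)$ is the duality gap of the augmented Lagrangian with penalty parameter $c\ge1$ and multipliers of norm at most $c$. A localized form of this bound gives the rate $O(r^{-4})$ whenever each optimal solution belongs to a local saddle point. No constraint qualification, strict complementarity or common multiplier is needed, and the solutions need not be isolated. The bound is optimal in the worst case, both for saddle points with $c\le r^2$ and for gaps of order $c^{-\beta}$ with rational $\beta\ge1$. In particular, every rational number in $[2,4]$ is an exact convergence exponent. For second-order cone constraints that satisfy Robinson's condition, without equalities, a rate $o(r^{-2})$ forces a second-order condition that contains the sigma-term.

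**Keywords** Local and global saddle points · Augmented Lagrangian · Second-order cone · Sums of squares · Convergence rates

**Mathematics Subject Classification** 90C23 · 90C26 · 90C46

## 1 Introduction

The second-order cone in $\mathbb R\times\mathbb R^k$ consists of the vectors $y=(y_1,y_2)$ with $\|y_2\|\le y_1$. For $k=0$ it is a half-line. A vector lies in this cone exactly when its arrow matrix

$$\operatorname{Arw}(y)=\begin{pmatrix}y_1&y_2^T\\ y_2&y_1I\end{pmatrix}$$

is positive semidefinite. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\in\mathcal K_j\ \ (j=1,\dots,J),\qquad h(x)=0, \tag{1}$$

where $f$, $g_j$ and $h$ are polynomial maps on $\mathbb R^n$. Each $\mathcal K_j$ is a second-order cone or a cone of positive semidefinite matrices. No convexity is assumed.

Augmented Lagrangians restore strong duality for such problems, and the existence of their saddle points has been studied since Rockafellar [16]; see Shapiro and Sun [18] for cone constraints. For second-order cones, Zhou and Chen [25] obtained local saddle points from a second-order condition with a sigma-term, without any constraint qualification. They also obtained global saddle points, under boundedness assumptions, when one multiplier works at all optimal solutions. Such a common multiplier is necessary; see Dolgopolik [5]. However, evaluating the augmented dual function is itself a nonconvex global problem. These results therefore leave open what a saddle point implies for a dual that can be computed.

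The standard computable duals are the semidefinite programs of Lasserre [13], extended to cone constraints in [12,17]. Let $\varepsilon_r$ be the error at order $r$. It vanishes for large $r$ if nondegeneracy, strict complementarity and second-order sufficiency hold at every solution [11,15]. The rates known up to 2024 are surveyed in [14].

For scalar constraints there has been rapid progress since then. Heijmans-Kuryatnikova, Vera and Zuluaga [8] used slack variables and a quadratic penalty to reduce general sets to a cube. Taveira Blomenhofer et al. [21] proved the rate $O(r^{-4})$ on the cube and on sets such as the ball, sphere and simplex, and the rate $O(r^{-2})$ under a linear error bound. Zhao and Gan [24] studied sharp degree bounds for Putinar certificates, including the exact order $r^{-4}$ on the torus. For matrix constraints, the bounds known to us have exponents governed by a Łojasiewicz inequality [10,22].

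The purpose of this paper is to show that a saddle point can take the place of all regularity assumptions on the constraints. Under the Archimedean condition (3) below, we prove in Theorem 3.1 that

$$\varepsilon_r\le\gamma(c)+C\,\frac{c}{r^4}\qquad\text{for all }c\ge1\text{ and all large }r,$$

where $\gamma(c)$ is the augmented duality gap of Definition 1.2. The gap may be measured locally, with different multipliers near different solutions. Hence local saddle points at the optimal solutions give $\varepsilon_r=O(r^{-4})$, even if there is no global saddle point (Theorem 3.2). In particular, the second-order condition of [25] at each solution gives this rate on its own.

Section 4 shows that the dependence on both $c$ and $r$ is optimal for $c\le r^2$. A gap of order $c^{-\beta}$, with rational $\beta\ge1$, gives the worst-case order $r^{-4\beta/(1+\beta)}$ exactly. These are worst-case statements: a particular problem without a saddle point may still converge quickly. We do not track how the constants depend on the dimensions.

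We close this section with notation. Let $\mathbb S^m$ be the space of symmetric matrices of size $m$. Matrices carry the trace inner product and the Frobenius norm. Put $g=(g_1,\dots,g_J)$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_J$. Let $\mathcal Ay\in\mathbb S^m$ be the block diagonal matrix whose $j$th block is $\operatorname{Arw}(y_j)$ or $y_j$, according to the type of $\mathcal K_j$. With $G=\mathcal Ag$, the cone constraints read $G(x)\succeq0$. The optimal value of (1) is $f^*$ and its solution set is $S^*$.

Let $\mathcal Q_r$ be the set of polynomials

$$\sum_i q_i^2+\sum_i v_i^TGv_i+\langle w,h\rangle,\qquad \deg q_i,\ \deg v_i\le r,\quad \deg w\le2r .$$

The other usual truncations change $r$ by a bounded amount. The error of the $r$th dual is

$$\varepsilon_r:=f^*-\sup\{t\mid f-t\in\mathcal Q_r\}\ge0. \tag{2}$$

Throughout, we assume that (1) is feasible and that

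$$R^2-\|x\|^2\in\mathcal Q_{r_0}\quad\text{for some }R>0\text{ and some }r_0. \tag{3}$$

For a bounded feasible set, this can be arranged by adding a ball constraint.

The augmented Lagrangian of (1) is

$$\mathcal L_c(x,\lambda,\mu)=f(x)+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2+\frac c2\Big[\operatorname{dist}^2\Big(g(x)-\frac\lambda c,\mathcal K\Big)-\Big\|\frac\lambda c\Big\|^2\Big].$$

Since $\mathcal K$ is self-dual, the last term equals

$$\max_{\nu\in\mathcal K}\Big\{-\langle\nu,g(x)\rangle-\frac1{2c}\|\nu-\lambda\|^2\Big\}. \tag{4}$$

Thus $\mathcal L_c$ is nondecreasing in $c$, and $\mathcal L_c\le f$ at feasible points.

**Definition 1.1** A triple $(x^*,\lambda^*,\mu^*)$ is a *local saddle point* if, for some $c>0$,

$$\mathcal L_c(x^*,\lambda,\mu)\le\mathcal L_c(x^*,\lambda^*,\mu^*)\le\mathcal L_c(x,\lambda^*,\mu^*)$$

for all $(\lambda,\mu)$ and all $x$ near $x^*$. It is a *global saddle point* if this holds for all $x\in\mathbb R^n$.

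**Definition 1.2** For a finite family $\mathcal U$ of open sets covering $S^*$, put

$$\gamma_{\mathcal U}(c):=f^*-\min_{U\in\mathcal U}\ \max_{\|(\lambda,\mu)\|\le c}\ \inf_{x\in U}\mathcal L_c(x,\lambda,\mu)\in[0,\infty].$$

For $\mathcal U=\{\mathbb R^n\}$ we write $\gamma(c)$.

The maximum is attained, by upper semicontinuity. Hence a global saddle point exists if and only if $\gamma(c)=0$ for some $c$.

The letter $C$ denotes constants that are independent of $r$ and $c$ and may change from line to line. We write $a\asymp b$ if $a/b$ eventually stays between two positive constants. A family of smooth functions is called *bounded* if its derivatives of each order, including order zero, are uniformly bounded on every compact set.

## 2 On sums of squares over the semidefinite cone

In this section we prove two results on functions of a matrix variable $X\in\mathbb S^M$. The first approximates a nonnegative function by a certificate, and the second absorbs the approximation error. Constants may depend on $M$. Put

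$$\Omega_b=\{X\mid 0\preceq X\preceq bI\},\qquad \ell=M(M+1)/2 .$$

Let $\mathcal M_r$ consist of the finite sums of terms $v^TXv$ and $v^T(I-X)v$, where $v$ is a vector of polynomials in $X$ of degree at most $r$. It contains the squares of all polynomials of degree at most $r$.

We use the Markov–Lukács theorem in the following form. A univariate polynomial of degree at most $r$ that is nonnegative on $[0,1]$ is a sum of terms $tq(t)^2$ and $(1-t)q(t)^2$ with $\deg q\le r$.

**Lemma 2.1** *Fix $b\ge1$ and put $j_0=\max\{5,\ell\}$. For each integer $r\ge1$ the following hold.*

(a) *There are random symmetric matrices $B_X$, $X\in\Omega_b$, with values in a fixed compact set, such that*
$$\mathbb E\|B_X-X^{1/2}\|^j\le Cr^{-j}\qquad(j\le j_0).$$
*For every bounded Borel function $\varphi$, the function $X\mapsto\mathbb E\varphi(B_X)$ is a polynomial of degree at most $Cr$ on $\Omega_b$.*

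(b) *There is a polynomial $\theta$ of degree at most $Cr$ such that, on $[0,1]$,*
$$|\theta(t)-\sqrt t|\le Cr^{-1},\qquad 0\le t-\theta(t)^2\le Cr^{-2}.$$

*Proof* (a) By scaling we may take $b=1$. Let $\xi\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(r\xi/2)/\sin(\xi/2))^{2j_0}$. This density is an even trigonometric polynomial of degree at most $j_0r$, and $\mathbb E|\xi|^j\le Cr^{-j}$ for $j\le j_0$.

For $a=\cos\alpha$ put $Y_a=\cos(\alpha+\xi)$. Then $|Y_a-a|\le|\xi|$. Also, $\mathbb E\varphi(Y_a)$ is an even trigonometric polynomial in $\alpha$, hence a polynomial in $a$ of degree at most $j_0r$. For a matrix $a\in[-1,1]^{M\times M}$, define $Y_a$ entrywise with independent copies of $\xi$. Again $\mathbb E\varphi(Y_a)$ is a polynomial in $a$ of degree at most $Cr$.

Now take $a=X^{1/2}O$, where $O$ is an independent Haar distributed orthogonal matrix, and set $B_X=(Y_aY_a^T)^{1/2}$. The Araki–Yamagami inequality [2] states that

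$$\|(YY^T)^{1/2}-(aa^T)^{1/2}\|\le\sqrt2\,\|Y-a\|$$

for square matrices $Y$ and $a$. This gives the moment bounds. Averaging a polynomial in $a$ over $a\mapsto aO$ gives a polynomial in $aa^T$ of no larger degree, by the first fundamental theorem for the orthogonal group [23]. This proves (a).

(b) For scalar $a$, the function $s(a)=\mathbb E\operatorname{sign}Y_a$ is an odd polynomial with $|s|\le1$ on $[-1,1]$. For $0<a\le1$,

$$1-s(a)\le2\,\mathbb P(|\xi|\ge a)\le C\min\{(ra)^{-1},(ra)^{-2}\}.$$

The polynomial defined by $\theta(a^2)=a\,s(a)$ has both required properties. □

The next lemma is the decomposition of Fefferman and Phong [6]. We include the argument because we need to record a scale for each square.

**Lemma 2.2** *Let $\mathcal F$ be a bounded family of smooth nonnegative functions on $\mathbb R^N$ supported in a common compact set. Each $F\in\mathcal F$ is a countable sum $\sum_\nu u_\nu^2$ of squares of smooth functions, with numbers $\rho_\nu\in(0,1]$, such that*

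$$\|D^ju_\nu\|_\infty\le C_j\rho_\nu^{2-j}\qquad(j\ge0).$$

*No point lies in more than $C$ of the supports. The constants depend only on $\mathcal F$.*

*Proof* We use induction on $N$. For $N=0$ take $u=\sqrt F$ and $\rho=1$. For $N\ge1$, normalize so that $\|D^jF\|\le1$ for $j\le4$, in operator norms, and put

$$\rho(x)=\max_{0\le j\le3}\|D^jF(x)\|^{1/(4-j)}\le1 .$$

Taylor's formula gives $\|D^jF(y)\|\le(\rho(x)+\|y-x\|)^{4-j}$ for $j\le3$. So $\rho$ is $1$-Lipschitz.

Let $\eta>0$ be a small constant, fixed below. The Whitney construction [9, Sect. 1.4] gives balls $\mathbb B(x_i,\eta\rho_i)$ of bounded overlap, where $\rho_i=\rho(x_i)>0$. It also gives smooth $\phi_i$ supported in these balls such that $\|D^j\phi_i\|\le C_j\rho_i^{-j}$ and $\sum\phi_i^2=1$ on $\{\rho>0\}$. Thus $F=\sum\phi_i^2F$, and it suffices to decompose each term.

The functions $F_i(y)=\rho_i^{-4}F(x_i+\rho_iy)$ form a bounded family, with

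$$F_i\ge0,\qquad\|D^4F_i\|\le1,\qquad\max_{j\le3}\|D^jF_i(0)\|=1 .$$

There is a constant $a>0$ such that either $F_i(0)\ge a$ or $D^2F_i(0)$ has an eigenvalue at least $a$. Otherwise, a limit of Taylor polynomials would be a nonzero polynomial $T$ of degree at most three with $T(0)=0$, $D^2T(0)\preceq0$ and $T(y)+\|y\|^4/24\ge0$. Its linear, quadratic and cubic parts would then vanish in turn, a contradiction.

In the second case, rotate the coordinates $y=(y_1,y')$ so that $\partial_1^2F_i\ge a/2$ for $|y_1|,\|y'\|\le s$, where $s>0$ is a constant. Nonnegativity gives $\|DF_i(0)\|\le CF_i(0)^{1/2}$. Hence, for a constant $a'\in(0,a]$ and sufficiently small $\eta\le s/3$, one of the following holds.

(i) $F_i(0)\ge a'$, and $F_i\ge a'/2$ for $\|y\|\le2\eta$. Then $\phi_i^2F$ is the square of $\rho_i^2\phi_i\sqrt{F_i}$, which has scale $\rho_i$.

(ii) The lower bound on $\partial_1^2F_i$ holds, and $|\partial_1F_i(0,y')|\le as/4$ for $\|y'\|\le3\eta$. Then $\partial_1F_i(\cdot,y')$ has a unique zero $\zeta(y')$ in $[-s/2,s/2]$, and

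$$F_i(y)=(y_1-\zeta(y'))^2w(y)+F_i(\zeta(y'),y'),\qquad w\ge a/4 .$$

The derivatives of $\zeta$ and $w$ are uniformly bounded, by the implicit function theorem and Taylor's formula. Multiply the last term by a nonnegative cutoff that equals one for $\|y'\|\le\eta$ and vanishes for $\|y'\|\ge2\eta$. By induction, the product is a sum $\sum_kv_k(y')^2$ with scales $\rho'_k$.

It follows that $\phi_i^2F$ is the sum of the squares of $\rho_i^2\phi_i(y_1-\zeta)\sqrt w$ and of the functions $\rho_i^2\phi_iv_k$. These have scales $\rho_i$ and $\rho_i\rho'_k$, respectively, and their overlap is bounded. □

**Theorem 2.1** *Let $b\ge1$, and let $\mathcal P$ be a bounded family of smooth functions on $\mathbb S^M$ that are nonnegative on $\Omega_{2b}$. There is a constant $C$ such that, for every $P\in\mathcal P$ and $r\ge1$, some $\sigma\in\mathcal M_{Cr}$ satisfies $|P-\sigma|\le Cr^{-4}$ on $\Omega_b$.*

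*Proof* The substitution $X\mapsto X/b$ preserves $\mathcal M_r$, so we may take $b=1$. After multiplication by a fixed cutoff equal to one on $\Omega_1$, we may assume that $P$ has support in a fixed compact set and is nonnegative on the whole semidefinite cone.

Put $\delta=1/r$ and apply Lemma 2.2 to

$$F(A,z)=P(A^2+zz^T),\qquad(A,z)\in\mathbb S^M\times\mathbb R^M .$$

By Dini's theorem, finitely many of the squares give $F$ up to $\delta^4$. Those with $\rho_\nu<\delta$ contribute $O(\delta^4)$, by bounded overlap, and we discard them. For each dyadic $\rho\in[\delta,1]$, collect the remaining $u_\nu$ with $\rho/2<\rho_\nu\le\rho$ into a vector $u^\rho$. Then

$$F=\sum_\rho\|u^\rho\|^2+O(\delta^4),\qquad\|D^ju^\rho\|\le C_j\rho^{2-j}. \tag{5}$$

The supports of the $u^\rho$ have bounded overlap, so the fourth derivatives of the sum in (5) are bounded independently of $\delta$.

For $X\in\Omega_1$ put $A=\theta(X)$ and $E=X-A^2$. By Lemma 2.1(b),

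$$E\succeq0,\qquad\|E\|\le C\delta^2,\qquad\|A-X^{1/2}\|\le C\delta .$$

Average (5) over the $2M$ points $z=\pm\sqrt M\,E^{1/2}e_i$. The odd moments of $z$ vanish, the mean of $zz^T$ is $E$, and $\|z\|\le C\delta$. The average of the left side is therefore

$$P(A^2)+\langle\nabla P(A^2),E\rangle+O(\delta^4)=P(X)+O(\delta^4).$$

Write $u^\rho$, $u_i^\rho$ and $u_{ij}^\rho$ for the value and the $z$-derivatives at $(A,0)$. By Taylor's formula, the average of the right side is

$$\sum_\rho\Big[\|u^\rho\|^2+\sum_{i,j}E_{ij}\big(\langle u^\rho,u^\rho_{ij}\rangle+\langle u_i^\rho,u_j^\rho\rangle\big)\Big]+O(\delta^4).$$

Completing the squares adds $O(\delta^4)$, again by bounded overlap. Hence

$$P(X)=\sum_\rho\Big[\Big\|u^\rho+\frac12\sum_{i,j}E_{ij}u^\rho_{ij}\Big\|^2+\sum_{i,j}E_{ij}\langle u^\rho_i,u^\rho_j\rangle\Big]+O(\delta^4). \tag{6}$$

It remains to replace the coefficients by polynomials. For a smooth vector function $v$ on $\mathbb S^M$, put

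$$\tilde v(X)=\mathbb E\sum_{j=0}^4\frac1{j!}D^jv(B_X)\,[\theta(X)-B_X]^j .$$

Expanding in the entries of $\theta(X)$ and using Lemma 2.1(a), we see that $\tilde v$ is a polynomial of degree at most $Cr$. The moment bounds give

$$\|\tilde v(X)-v(A)\|\le C\delta^5\|D^5v\|_\infty .$$

Apply this to $u^\rho$, $u_i^\rho$ and $u_{ij}^\rho$. The errors are at most $C\delta^5\rho^{-3}$, $C\delta^5\rho^{-4}$ and $C\delta^5\rho^{-5}$, respectively. The vector inside the first norm in (6) is $O(\rho^2)$, and $u_i^\rho=O(\rho)$. Since $\delta\le\rho$, the bracket in (6) changes by at most $C\delta^5/\rho$. The sum of these changes over dyadic $\rho\ge\delta$ is $O(\delta^4)$.

The resulting polynomial $\sigma$ is a sum of squares and of terms $v^TEv$ with polynomial $v$. The Markov–Lukács theorem, applied to $t-\theta(t)^2$, shows that $\sigma\in\mathcal M_{Cr}$. □

We next show that an error that is small in the supremum norm can be absorbed with only a constant factor in the degree. Squared kernels were used for a related purpose on the cube in [7].

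Let $\mathcal E$ be a finite-dimensional space of polynomials with a basis $(e_i)$ that is orthonormal for a measure $\pi$. Its Christoffel sum is

$$\Psi_{\mathcal E}(X)=\sum_ie_i(X)^2=\max\Big\{q(X)^2\ \Big|\ q\in\mathcal E,\ \int q^2\,d\pi=1\Big\}.$$

Suppose that $p\mathcal E\subset\mathcal E'$ for a second such space, and that $|p|\le1$ on the support of $\pi$. Multiplication by $p$ is then a contraction from $\mathcal E$ to $\mathcal E'$. Consequently $\Psi_{\mathcal E'}-p^2\Psi_{\mathcal E}$ is a sum of squares of elements of $\mathcal E'$. We combine this fact with the identities

$$b-ap^2=(b-\Psi_{\mathcal E'})+(\Psi_{\mathcal E'}-p^2\Psi_{\mathcal E})+p^2(\Psi_{\mathcal E}-a), \tag{7}$$

$$2b(b\pm p)=(b\pm p)^2+(b^2-p^2). \tag{8}$$

**Lemma 2.3** *Let $0<a<b$. Let $p$ be a polynomial of degree at most $r$ on $\mathbb S^M$ that is invariant under orthogonal conjugation and satisfies $a\le p\le b$ on $\Omega_1$. Then $p\in\mathcal M_{Cr}$, where $C$ depends only on $M$, $a$ and $b$.*

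*Proof* We first work on the cube $[0,1]^M$. Let $\mathcal N_r$ consist of the sums of terms $t_iq^2$ and $(1-t_i)q^2$ with $\deg q\le r$.

The Christoffel sum of degree $r$ for the Chebyshev probability measure on $[0,1]$ is

$$\psi_r(t)=1+2\sum_{j=1}^r\cos^2j\alpha,\qquad 2t-1=\cos\alpha .$$

Since $\cos^2\alpha+\cos^22\alpha\ge7/16$ for all $\alpha$, we have $\psi_r\ge r/5$ on $[0,1]$. Also $\psi_{2r}\le5r$ there. The Markov–Lukács theorem and the identity

$$\prod_{i=1}^M\psi(t_i)-s^M=\sum_{i=1}^Ms^{M-i}(\psi(t_i)-s)\prod_{k<i}\psi(t_k)$$

show that $\prod_i\psi_r(t_i)-(r/5)^M$ and $(5r)^M-\prod_i\psi_{2r}(t_i)$ belong to $\mathcal N_{Cr}$.

Apply (7) to the spaces of polynomials of degree at most $r$ and $2r$ in each variable. It gives $25^M-q^2\in\mathcal N_{Cr}$ whenever $\deg q\le r$ and $|q|\le1$ on the cube. Using this for $q^{2^k}$ and applying (8) repeatedly, we obtain

$$5^{M/2^k}\pm q\in\mathcal N_{C_kr}.$$

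Now write $\hat p(t):=p(\operatorname{diag}t)=\frac{a+b}2+\frac{b-a}2q(t)$, so that $|q|\le1$ on the cube. Choosing $k$ with $5^{M/2^k}\le(a+b)/(b-a)$ gives $\hat p\in\mathcal N_{Cr}$.

To return to matrices, let $X_i$ act on $(\mathbb R^M)^{\otimes M}$ as $X$ in the $i$th factor and as the identity in the others. These symmetric matrices commute. Let $\omega$ be a fixed antisymmetric tensor of norm one. In an eigenbasis of $X$, the tensor $\omega$ is a combination of products that use each eigenvector exactly once. Since $\hat p$ is symmetric,

$$\omega^T\hat p(X_1,\dots,X_M)\,\omega=p(X).$$

Under this substitution, $t_iq^2$ becomes $w^TX_iw$ with $w=q(X_1,\dots,X_M)\omega$. This is a sum of terms $v^TXv$. The terms $(1-t_i)q^2$ are treated in the same way. □

**Theorem 2.2** *There is a constant $C$, depending only on $M$, such that every polynomial $p$ on $\mathbb S^M$ of degree at most $r$, where $r\ge1$, satisfies*

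$$p+C\max_{\Omega_{4M}}|p|\in\mathcal M_{Cr}.$$

*Proof* Consider the $\ell$-dimensional sphere

$$\Sigma=\{(A,z)\in\mathbb S^M\times\mathbb R\mid\|A\|^2+z^2=4M\}$$

and its part $\Sigma_+$ where $A\succeq0$ and $z\ge0$. Let $\pi$ be the image of surface measure on $\Sigma_+$ under $(A,z)\mapsto A^2$. Its support is $\Delta=\{X\succeq0\mid\operatorname{tr}X\le4M\}$, and $\Omega_1\subset\Delta\subset\Omega_{4M}$.

Let $\Psi_r$ be the Christoffel sum for the polynomials of degree at most $r$. Like $\pi$, it is invariant under orthogonal conjugation. We claim that

$$a\le r^{-\ell}\Psi_r\le b\quad\text{on }\Omega_1 \tag{9}$$

for positive constants $a$ and $b$.

For the upper bound, let $\deg q\le r$. The maximum of $|q(A^2)|$ on $\Sigma$ equals $\max_\Delta|q|$ and is attained on $\Sigma_+$. By Bernstein's inequality on great circles, $|q(A^2)|$ is at least half this maximum on a cap of radius $1/(Cr)$ about that point. The set $\Sigma_+$ is the intersection of $\Sigma$ with a convex cone having interior points. So it meets the cap in measure at least $r^{-\ell}/C$. Hence $\max_\Delta q^2\le Cr^\ell\int q^2\,d\pi$.

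For the lower bound, fix $X_0\in\Omega_1$ and put $A_0=X_0^{1/2}$. Use Lemma 2.1(a) on $\Omega_{4M}$ to define

$$q(X)=\mathbb P\big(\|B_X-A_0\|\le L/r\big).$$

This is a polynomial of degree at most $Cr$. For a large constant $L$, Markov's inequality gives

$$q(X_0)\ge\tfrac12,\qquad 0\le q(X)\le C\big(1+r\|X^{1/2}-A_0\|\big)^{-\ell}\quad\text{on }\Delta .$$

We have $\|A_0\|^2\le M$, and surface measure has bounded density with respect to $dA$ where $\|A\|^2\le2M$. Thus $\int q^2\,d\pi\le Cr^{-\ell}$, and so $\Psi_{Cr}(X_0)\ge r^\ell/C$. Since $\Psi_r$ is nondecreasing in $r$ and $\Psi_0$ is a positive constant, (9) follows.

By Lemma 2.3, both $r^{-\ell}\Psi_r-a/2$ and $2^{\ell+1}b-r^{-\ell}\Psi_{2r}$ lie in $\mathcal M_{Cr}$. If $|p|\le1$ on $\Omega_{4M}$, then (7) gives $C^2-p^2\in\mathcal M_{Cr}$. Now (8) gives $C+p\in\mathcal M_{Cr}$, and scaling completes the proof. □

## 3 On saddle points and the rate of convergence

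To apply Section 2, we need to bound the augmented Lagrangian by a polynomial with a semidefinite slack variable. Correspondences between second-order cone multipliers and matrix multipliers are studied in [19]. Here we need one that is Lipschitz continuous.

**Lemma 3.1** *There is a constant $\kappa$, depending only on $\mathcal K$, with the following property. For each $\lambda$ there is $\Lambda\in\mathbb S^m$ with $\|\Lambda\|\le\kappa\|\lambda\|$ such that*

$$\mathcal L_c(x,\lambda,\mu)\le f(x)+\Big\langle\mu+\frac c2h(x),\,h(x)\Big\rangle+\Big\langle\Lambda+\frac{\kappa^2c}2(Z-G(x)),\,Z-G(x)\Big\rangle$$

*for all $x$, all $\mu$, all $c>0$ and all $Z\succeq0$.*

*Proof* On a semidefinite cone let $\iota$ be the identity. On a second-order cone put $\iota(0)=0$ and

$$\iota(\nu)=\frac1{2\nu_1}\Big[\nu\nu^T+(\nu_1^2-\|\nu_2\|^2)e_1e_1^T\Big]\succeq0 .$$

This map is positively homogeneous and smooth where $\nu_1>0$, so it is Lipschitz on the cone. Direct calculation gives $\langle\iota(\nu),\operatorname{Arw}(y)\rangle=\langle\nu,y\rangle$.

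Taking blocks, we obtain a Lipschitz map $\iota$ on $\mathcal K$, with positive semidefinite values, such that $\langle\iota(\nu),\mathcal Ay\rangle=\langle\nu,y\rangle$. Let $\kappa$ be its Lipschitz constant. Put $\Lambda=\iota(\Pi_{\mathcal K}\lambda)$, where $\Pi_{\mathcal K}$ is the metric projection. For $\nu\in\mathcal K$ and $Z\succeq0$,

$$\begin{aligned}-\langle\nu,g\rangle\le\langle\iota(\nu),Z-G\rangle&\le\langle\Lambda,Z-G\rangle+\kappa\|\nu-\lambda\|\,\|Z-G\|\\&\le\langle\Lambda,Z-G\rangle+\frac{\kappa^2c}2\|Z-G\|^2+\frac1{2c}\|\nu-\lambda\|^2 .\end{aligned}$$

The assertion follows from (4). □

We can now prove the main result.

**Theorem 3.1** *Assume (3), and let $\mathcal U$ be a finite family of open sets covering $S^*$. There are constants $C$ and $r_1$ such that*

$$\varepsilon_r\le\gamma_{\mathcal U}(c)+C\,\frac c{r^4}\qquad\text{for all }c\ge1\text{ and }r\ge r_1. \tag{10}$$

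*If $\mathcal U=\{\mathbb R^n\}$, then $C$ and $r_1$ depend only on $R$, $r_0$, the cones, the dimensions, and bounds on the degrees and coefficients of the data.*

*Proof* Put $M=m+n$ and

$$\hat G(x)=\eta\operatorname{diag}\big(G(x),R+x_1,\dots,R+x_n\big).$$

By (3) and (8), each $R+x_i$ belongs to some $\mathcal Q_k$. Condition (3) also implies, in the standard way, that every polynomial belongs to some $\mathcal Q_k$ after a large constant is added. The constant and $k$ depend only on $R$, $r_0$, $n$, and the degree and coefficient bound of the polynomial. We may therefore fix $\eta>0$ and $k$ with $1-\|\hat G\|^2\in\mathcal Q_k$.

For a polynomial vector $v$,

$$2v^T(I-\hat G)v=\|v-\hat Gv\|^2+(1-\|\hat G\|^2)\|v\|^2+\big(\|\hat G\|^2\|v\|^2-\|\hat Gv\|^2\big).$$

The last term is a sum of squares by Lagrange's identity. Consequently

$$p\in\mathcal M_r\quad\Longrightarrow\quad p(\hat G(x))\in\mathcal Q_{Cr}. \tag{11}$$

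For $X\in\mathbb S^M$, let $Z$ be $\eta^{-1}$ times its leading $m\times m$ block, and put $x_i=\eta^{-1}X_{m+i,m+i}-R$. In this way a function of $(x,Z)$ becomes a function of $X$, and $X=\hat G(x)$ corresponds to $(x,G(x))$. If $X\in\Omega_{8M}$, then $Z\succeq0$ and $x$ lies in a fixed cube $\mathcal B$.

Write $\mathcal U=\{U_1,\dots,U_N\}$. Choose a smooth partition of unity $\phi_0,\dots,\phi_N$ on $\mathbb R^n$, with $\operatorname{supp}\phi_i\subset U_i$ for $i\ge1$ and $\operatorname{supp}\phi_0\cap S^*=\emptyset$. The open sets $\{x\mid\mathcal L_c(x,0,0)>f^*\}$ increase with $c$ and cover the complement of $S^*$. By compactness, there is $c_0$ such that $\mathcal L_{c_0}(\cdot,0,0)\ge f^*$ on $\mathcal B\cap\operatorname{supp}\phi_0$. Put $\lambda^0=0$ and $\mu^0=0$.

Fix $c\ge1$, and put

$$\bar\gamma=\min\Big\{\gamma_{\mathcal U}(c),\ \max_{\mathcal B}|f-f^*|\Big\}.$$

For $i\ge1$ put $c_i=c$. Choose $(\lambda^i,\mu^i)$ of norm at most $c$ such that $\mathcal L_c(\cdot,\lambda^i,\mu^i)\ge f^*-\bar\gamma$ on $U_i\cap\mathcal B$. If the second term gives the minimum, zero multipliers will do.

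Let $\Lambda^i$ be given by Lemma 3.1, and define

$$w=\sum_{i=0}^N\phi_i\Big(\mu^i+\frac{c_i}2h\Big),\qquad Y=\sum_{i=0}^N\phi_i\Big(\Lambda^i+\frac{\kappa^2c_i}2(Z-G)\Big),$$

$$P=f-f^*+\bar\gamma+\langle w,h\rangle+\langle Y,Z-G\rangle. \tag{12}$$

On $\Omega_{8M}$, Lemma 3.1 gives

$$P\ge\sum_{i=0}^N\phi_i\big(\mathcal L_{c_i}(x,\lambda^i,\mu^i)-f^*+\bar\gamma\big)\ge0 .$$

As $c$ ranges over $[1,\infty)$, the functions $P/c$, $w/c$ and $Y/c$ form bounded families. Theorem 2.1 provides $\sigma\in\mathcal M_{Cr}$ with $|P-\sigma|\le Cc\,r^{-4}$ on $\Omega_{4M}$.

By Jackson's theorem on a cube, there are polynomials $\tilde w$ and $\tilde Y$ of degree at most $Cr$ within $Cc\,r^{-4}$ of $w$ and $Y$ on $\Omega_{4M}$. Substituting them in (12) gives a polynomial $\tilde P$ with $|\tilde P-\sigma|\le Cc\,r^{-4}$ on $\Omega_{4M}$. Theorem 2.2, applied to $\tilde P-\sigma$, yields

$$\tilde P+Cc\,r^{-4}\in\mathcal M_{Cr}.$$

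Now put $X=\hat G(x)$. The last term of $\tilde P$ vanishes identically, and $-\langle\tilde w,h\rangle\in\mathcal Q_{Cr}$. By (11),

$$f-f^*+\bar\gamma+Cc\,r^{-4}\in\mathcal Q_{Cr}.$$

Since $\varepsilon_r$ is nonincreasing, this proves (10).

If $\mathcal U=\{\mathbb R^n\}$, take $\phi_0=0$ and $\phi_1=1$. The families above then remain bounded as the data vary within the stated bounds. This gives the last assertion. □

**Remark 3.1** The use of slack variables in (12) follows [8], where the lift has a penalty term but no multipliers. When all constraints are scalar and $\mathcal U=\{\mathbb R^n\}$, the theorem for the cube in [21] can replace Section 2.

To state the consequences, we recall the second-order condition of [25] for the case where all $\mathcal K_j$ are second-order cones. Let $L=f+\langle\mu,h\rangle-\langle\lambda,g\rangle$. A *KKT multiplier* at a feasible point $x^*$ is a pair $(\lambda,\mu)$ with $\nabla_xL(x^*,\lambda,\mu)=0$, $\lambda\in\mathcal K$ and $\langle\lambda,g(x^*)\rangle=0$. With $T_{\mathcal K}$ denoting the tangent cone, the critical cone is

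$$\mathcal C(x^*)=\{d\mid\nabla h(x^*)d=0,\ \nabla g(x^*)d\in T_{\mathcal K}(g(x^*)),\ \nabla f(x^*)^Td=0\}.$$

The sigma-term is the quadratic form

$$\mathcal H_\lambda(d)=\sum_{j:\ g_j(x^*)\in\partial\mathcal K_j\setminus\{0\}}\frac{(\lambda_j)_1}{(g_j(x^*))_1}\big(\|(w_j)_2\|^2-(w_j)_1^2\big),\qquad w_j=\nabla g_j(x^*)d .$$

By [25, Theorem 2.3], $(x^*,\lambda,\mu)$ is a local saddle point if $(\lambda,\mu)$ is a KKT multiplier and

$$\nabla^2_{xx}L(x^*,\lambda,\mu)(d,d)+\mathcal H_\lambda(d)>0\qquad\text{for all }d\in\mathcal C(x^*)\setminus\{0\}. \tag{13}$$

**Theorem 3.2** *Assume (3), and suppose that every $x^*\in S^*$ belongs to a local saddle point, whose multipliers may depend on $x^*$. Then $\varepsilon_r=O(r^{-4})$. If all $\mathcal K_j$ are second-order cones, this holds in each of the following cases.*

(a) *Every optimal solution has a KKT multiplier satisfying (13).*

(b) *A KKT point exists, $f$ is convex, $h$ is affine, and $\langle\nu,g\rangle$ is concave for every $\nu\in\mathcal K$.*

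*Proof* At a local saddle point with $x^*\in S^*$, Definition 1.1 gives

$$\mathcal L_c(x,\lambda^*,\mu^*)\ge\mathcal L_c(x^*,0,0)=f^*$$

on an open ball about $x^*$. Finitely many of these balls cover the compact set $S^*$. For this cover, monotonicity in $c$ gives $\gamma_{\mathcal U}(c)=0$ for large $c$, and Theorem 3.1 applies.

Case (a) follows from the result recalled above. In case (b), every KKT triple is a global saddle point [25, Theorem 2.5], and its multipliers work at all optimal solutions. □

**Corollary 3.1** *Assume (3).*

(a) *If $\gamma_{\mathcal U}(c)=O(c^{-\beta})$ for some $\beta>0$, then $\varepsilon_r=O(r^{-4\beta/(1+\beta)})$.*

(b) *Put $\vartheta=(\|h\|^2+\operatorname{dist}^2(g,\mathcal K))^{1/2}$. If $f+a\vartheta\ge f^*$ near $S^*$ for some $a\ge0$, then $\varepsilon_r=O(r^{-2})$. This holds if Robinson's constraint qualification is satisfied at every optimal solution.*

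*Proof* For (a), take $c=r^{4/(1+\beta)}$ in (10). For (b), near $S^*$ we have

$$\mathcal L_c(\cdot,0,0)=f+\frac c2\vartheta^2\ge f^*-\frac{a^2}{2c},$$

so (a) applies with $\beta=1$. Under Robinson's condition, the distance to the feasible set is locally at most $C\vartheta$ [4, Theorem 2.87]. Since $f$ is locally Lipschitz and $S^*$ is compact, the hypothesis of (b) follows. □

The next example shows that Theorem 3.2 covers problems with degenerate constraints and no global saddle point.

**Example 3.1** Let $k\ge3$ be odd. For $(y,\tau)\in\mathbb R^3\times\mathbb R$, put $h=(\tau^2-1)^k$ and consider

$$\begin{aligned}\min\quad&2y_1^2-y_2^2-y_3^2+(\tau^2+\tau)h\\ \text{s.t.}\quad&\|(y_2,y_3)\|\le y_1,\qquad 2-\|y\|^2-\tau^2\ge0,\qquad h=0 .\end{aligned}$$

The solutions are $(0,\pm1)$. The gradient of $h$ vanishes at every feasible point, and no error bound holds with a Hölder exponent above $1/k$.

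By homogeneity, a large quadratic penalty on the cone constraint makes the part depending on $y$ nonnegative. Moreover, $(\tau^2+\tau+\mu)h\ge0$ near $\tau=1$ for $\mu=-2$, and near $\tau=-1$ for $\mu=0$. Thus both solutions belong to local saddle points, and $\varepsilon_r=O(r^{-4})$ for every such $k$. These two values of $\mu$ are forced, because $h$ changes sign at $\pm1$. Hence there is no global saddle point.

## 4 Sharpness and the sigma-term

We now turn to lower bounds. As in [3,20], the main tool is an inequality for derivatives of polynomials.

**Lemma 4.1** *Fix $t_0\in(0,1]$ and integers $i,j\ge0$. Let $u$ be a polynomial of degree at most $3r$, with values in a Euclidean space, such that $\|u(t)\|\le(|t|+1/r)^j$ for $|t|\le t_0$. Then, for large $r$,*

$$\|u^{(i)}(t)\|\le Cr^{i-j}\qquad(|t|\le1/r),$$

*where $C$ depends only on $t_0$, $i$ and $j$.*

*Proof* Taking inner products with unit vectors, we may assume that $u$ is scalar. Let $k$ be the odd number in $\{r-1,r\}$. The polynomial $\phi(t)=\sin(k\arcsin t)/(kt)$ satisfies $|\phi(t)|\le\min\{1,1/(k|t|)\}$ on $[-1,1]$, and $\phi(t)\ge2/\pi$ for $|t|\le1/r$.

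Thus $|u\phi^j|\le Cr^{-j}$ on $[-t_0,t_0]$. By Bernstein's inequality, the derivatives of order $s$ of $u\phi^j$ and $\phi$ are $O(r^{s-j})$ and $O(r^s)$ on $[-t_0/2,t_0/2]$. The quotient rule gives the result. □

Let $\mathcal V(x^*)$ be the largest linear subspace contained in $\{d\mid\nabla g(x^*)d\in T_{\mathcal K}(g(x^*))\}$.

**Theorem 4.1** *Suppose that all $\mathcal K_j$ are second-order cones and that there are no equality constraints. Let $x^*\in S^*$ satisfy Robinson's condition, that is, $g(x^*)+\nabla g(x^*)d_0\in\operatorname{int}\mathcal K$ for some $d_0$. If $\liminf r^2\varepsilon_r=0$, then there is a KKT multiplier $\lambda$ at $x^*$ such that*

$$\nabla_{xx}^2L(x^*,\lambda)(d,d)+\mathcal H_\lambda(d)\ge0\qquad\text{for all }d\in\mathcal V(x^*). \tag{14}$$

*Proof* Along a subsequence, choose $e_r>\varepsilon_r$ with $r^2e_r\to0$. Then

$$f-f^*+e_r=\langle V,\operatorname{diag}(1,G)V\rangle$$

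for a matrix polynomial $V$ of degree at most $r$, which depends on $r$.

Split $\operatorname{diag}(1,G)$ into blocks $G_{ij}$, and $V$ into row blocks $V_1$ and $V_2$, according to the range and the kernel of $\operatorname{diag}(1,G(x^*))$. Thus $G_{11}(x^*)\succ0$, while $G_{12}$ and $G_{22}$ vanish at $x^*$. Put

$$\Xi=G_{22}-G_{21}G_{11}^{-1}G_{12},\qquad W=V_1+G_{11}^{-1}G_{12}V_2 .$$

Near $x^*$ we have

$$f-f^*+e_r=\langle W,G_{11}W\rangle+\langle V_2,\Xi V_2\rangle. \tag{15}$$

All derivatives of the data below are taken at $x^*$. The linearized constraint is $D\Xi\,d=DG_{22}\,d\succeq0$. Hence $\mathcal V(x^*)=\ker D\Xi$, and Robinson's condition gives $D\Xi\,d_0\succ0$.

Call $(d,z)$ *admissible* if $d\in\mathcal V(x^*)$ and

$$\Xi_2:=D\Xi\,z+\tfrac12D^2\Xi(d,d)\succ0 .$$

Every $d\in\mathcal V(x^*)$ forms an admissible pair with a large multiple of $d_0$. For an admissible pair, put $x(t)=x^*+td+t^2z$. Then $\Xi(x(t))=t^2\Xi_2+O(t^3)$, so $x(t)$ is feasible for small $t$ of either sign. Optimality gives $f(x(t))-f^*=O(t^2)$. By (15), on an interval about zero that is independent of $r$,

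$$\|tV_2(x(t))\|+\|V_1(x(t))\|\le C(|t|+\sqrt{e_r}). \tag{16}$$

Apply Lemma 4.1 with $j=1$ to $tV_2(x(t))$. It shows that $V_2(x^*)$ is bounded in norm and that

$$V_2(x(t))=V_2(x^*)+O(r|t|)\qquad(|t|\le1/r).$$

Pass to a subsequence along which $V_2(x^*)V_2(x^*)^T\to\Theta\succeq0$, and put $\varphi=f-\langle\Theta,\Xi\rangle$. Choose $t_r>0$ with $\sqrt{e_r}/t_r\to0$ and $rt_r\to0$. Evaluating (15) at $x(t_r)$ and dividing by $t_r^2$ gives, for every admissible pair,

$$D\varphi\,z+\tfrac12D^2\varphi(d,d)=\lim t_r^{-2}\langle W,G_{11}W\rangle(x(t_r))\ge0. \tag{17}$$

If $d=0$, then $V_1(x(t))$ is even in $t$. By (16) and Lemma 4.1,

$$V_1(x(t_r))=O(\sqrt{e_r}+rt_r^2)=o(t_r).$$

In this case also $G_{12}(x(t_r))=O(t_r^2)$, so the limit in (17) is zero. The vectors $z$ for which $(0,z)$ is admissible form a nonempty open set. Therefore $D\varphi=0$, and (17) gives $D^2\varphi(d,d)\ge0$ on $\mathcal V(x^*)$.

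Extend $\Theta$ by zero to a matrix $\Lambda\in\mathbb S^m$, and put $\lambda=\mathcal A^*\Lambda$. Then $\lambda\in\mathcal K$, $\langle\lambda,g(x^*)\rangle=0$, and

$$\varphi=L(\cdot,\lambda)+\langle\Theta,G_{21}G_{11}^{-1}G_{12}\rangle .$$

The last term vanishes to second order, so $\lambda$ is a KKT multiplier.

It remains to compute the Hessian of that term on $\mathcal V(x^*)$. Only blocks with $g_j(x^*)=a(1,u)$, where $a>0$ and $\|u\|=1$, contribute. For such a block the kernel is spanned by $v=(1,-u)/\sqrt2$, and the corresponding block of $\Lambda$ is $(\lambda_j)_1vv^T$. For $w=\nabla g_j(x^*)d$ with $d\in\mathcal V(x^*)$, we have $w_1=u^Tw_2$ and

$$\operatorname{Arw}(w)v=(0,\,w_2-w_1u)/\sqrt2 .$$

The matrix $\operatorname{Arw}(g_j(x^*))$ multiplies this vector by $a$. The contribution of the block is therefore $(\lambda_j)_1(\|w_2\|^2-w_1^2)/a$. Summing over the blocks gives $\mathcal H_\lambda(d)$, which proves (14). □

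**Corollary 4.1** *Assume (3). Suppose that all cones are second-order cones and that there are no equality constraints. Suppose that Robinson's condition holds and $\mathcal C(x^*)=\mathcal V(x^*)$ at every $x^*\in S^*$; the latter is implied by strict complementarity. Then at least one of the following holds.*

(a) $\varepsilon_r\asymp r^{-2}$.

(b) *For every $x^*\in S^*$ and $t>0$, the problem with objective $f+t\|x-x^*\|^2$ has a local saddle point at $x^*$.*

*Proof* If $\liminf r^2\varepsilon_r>0$, then (a) follows from Corollary 3.1(b). Otherwise (14) holds at every optimal solution, and the added term turns it into (13). □

We next show that (10) cannot be improved in the worst case.

**Theorem 4.2** *There is a fixed system of second-order cone constraints in four variables, satisfying (3), with the following properties.*

(a) *There is $\kappa_0>0$ such that, for each $c\ge1$, some quartic objective with coefficients in $[0,1]$ has a global saddle point of $\mathcal L_c$ with zero multipliers and satisfies*
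$$\varepsilon_r\ge\kappa_0\,c\,r^{-4}\qquad\text{whenever }r^2\ge c .$$

(b) *For each rational $\beta\ge1$, some polynomial objective satisfies*
$$\gamma(c)\asymp c^{-\beta},\qquad\varepsilon_r\asymp r^{-4\beta/(1+\beta)} .$$

*In particular, for every rational $\alpha\in[2,4]$ some polynomial objective satisfies $\varepsilon_r\asymp r^{-\alpha}$.*

*Proof* We start from a problem in which no single multiplier satisfies the second-order necessary condition; compare the nonlinear programming example in [1]. For $(y,z)\in\mathbb R^2\times\mathbb R$, require that

$$g_1=(z+\|y\|^2,\ y_1^2-y_2^2,\ 2y_1y_2)\in\mathcal K_1,\qquad 1-\|y\|^2-z^2\ge0, \tag{18}$$

where $\mathcal K_1$ is the second-order cone in $\mathbb R^3$. The first constraint is equivalent to $z\ge0$, and

$$\operatorname{dist}^2(g_1,\mathcal K_1)\ge\tfrac12\min\{z,0\}^2 .$$

For the objective $z$, the origin is optimal and satisfies Robinson's condition. There $\mathcal V$ is the $y$-plane and $\mathcal H_\lambda=0$. For every KKT multiplier, the Hessian of $L$ on this plane has trace $-4$, so (14) fails. By Theorem 4.1 and monotonicity in $r$, there is $\kappa_1\in(0,1]$ such that the errors of this problem satisfy

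$$\varepsilon_r^0\ge\kappa_1r^{-2}\qquad(r\ge1).$$

Now add a variable $\tau$ and the constraint $1-\tau^2\ge0$ to (18). This is the required system. Consider the objectives

$$f=\tau^{2b}z+s\,\tau^{2a},$$

where $s>0$ and $a\ge1$, $b\ge0$ are integers. Their optimal value is zero. Fix $\tau^2=T\in(0,1]$ in a certificate for $f+e$. Dividing by $T^b$ gives a certificate for $z+(sT^a+e)/T^b$ under (18). Therefore

$$\varepsilon_r\ge\kappa_1T^br^{-2}-sT^a\qquad(0<T\le1). \tag{19}$$

On the other hand, at every point of $\mathbb R^4$,

$$\mathcal L_c(\cdot,0)\ge f+\frac c4\min\{z,0\}^2\ge s\,\tau^{2a}-\frac{\tau^{4b}}c. \tag{20}$$

(a) Take $a=2$, $b=1$ and $s=1/c$. By (20), the origin with zero multipliers is a global saddle point of $\mathcal L_c$. For $r^2\ge c$, take $T=\kappa_1c/(2r^2)$ in (19). This gives $\varepsilon_r\ge\kappa_1^2c/(4r^4)$.

(b) Take $s=1$, and choose $a>2b$ with $a/(a-2b)=\beta$. Put

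$$\alpha=\frac{2a}{a-b}=\frac{4\beta}{1+\beta}.$$

The right side of (20) is negative only if $\tau^2<c^{-1/(a-2b)}$, so $\gamma(c)\le c^{-\beta}$. Corollary 3.1 gives $\varepsilon_r=O(r^{-\alpha})$. Taking $T^{a-b}=\kappa_1/(2r^2)$ in (19) gives

$$\varepsilon_r\ge(\kappa_1/2)^{\alpha/2}r^{-\alpha}.$$

Finally, (10) gives $\gamma(c)\ge\varepsilon_r-Cc\,r^{-4}$. Choosing $r=\lceil C'c^{(1+\beta)/4}\rceil$ with $C'$ large yields $\gamma(c)\ge c^{-\beta}/C''$.

The exponents in (b) are all the rational numbers in $[2,4)$. The exponent $4$ is obtained from (a) with $c=1$, together with Theorem 3.2. □

**Remark 4.1** The function $\gamma$ is nonincreasing and semialgebraic. If a problem has no global saddle point, its gap is therefore at least $c^{-\beta}$ for some integer $\beta\ge1$ and all large $c$. By Theorem 4.2(b), a gap of that size is compatible with a rate slower than $r^{-4}$. Thus, among the orders of decay that $\gamma$ can have, only eventual vanishing guarantees the quartic rate. We do not claim that Corollary 3.1(a) is sharp for $\beta<1$.

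Finally, the exponent $4$ cannot be improved even under the second-order condition (13).

**Proposition 4.1** *The problem*

$$\min\ f(y)=2y_1^2-y_2^2-y_3^2\quad\text{s.t.}\quad\|(y_2,y_3)\|\le y_1,\qquad1-\|y\|^2\ge0$$

*satisfies (13) at its unique solution $y=0$, and $\varepsilon_r\asymp r^{-4}$.*

*Proof* The form $f$ is positive on the cone away from zero. So (13) holds with $\lambda=0$, and Theorem 3.2 gives the upper bound.

Suppose that $\liminf r^4\varepsilon_r=0$. Along a subsequence there are $e_r>0$ with $r^4e_r\to0$ and certificates

$$f+e_r=\|q_0\|^2+(1-\|y\|^2)\|q_1\|^2+\langle V,\operatorname{Arw}(y)V\rangle,$$

where $q=(q_0,q_1)$ and $V$ have degree at most $r$. Fix $z$ in the interior of the cone. On a fixed interval about $t=0$,

$$\|q(t^2z)\|+\|tV(t^2z)\|\le C(t^2+\sqrt{e_r}). \tag{21}$$

Apply Lemma 4.1 with $j=2$ and use parity in $t$. We find that $Dq(0)z$ is bounded in norm and that, for $|t|\le1/r$,

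$$q(t^2z)=q(0)+t^2Dq(0)z+O(r^2t^4),\qquad V(t^2z)=V(0)+O(rt^2).$$

Taking $t=0$ and $t=e_r^{1/4}$ in (21) gives $\|q(0)\|\le Ce_r^{1/2}$ and $\|V(0)\|\le Ce_r^{1/4}$.

Choose $t_r>0$ with $e_r^{1/4}/t_r\to0$ and $rt_r\to0$. Then $V(t_r^2z)=o(t_r)$. Evaluating the certificate at $t_r^2z$ and dividing by $t_r^4$, we obtain

$$f(z)=\lim\|Dq(0)z\|^2 .$$

Quadratic forms that converge on an open set converge everywhere. Hence $f$ is positive semidefinite, which is false. □

Setting $\tau=1$ in a certificate for Example 3.1 gives a certificate for the problem of Proposition 4.1. The rate in that example is therefore exactly $r^{-4}$ as well.

## References

1. Anitescu, M.: Degenerate nonlinear programming with a quadratic growth condition. SIAM J. Optim. **10**, 1116–1135 (2000)
2. Araki, H., Yamagami, S.: An inequality for Hilbert–Schmidt norm. Commun. Math. Phys. **81**, 89–96 (1981)
3. Baldi, L., Slot, L.: Degree bounds for Putinar's Positivstellensatz on the hypercube. SIAM J. Appl. Algebra Geom. **8**, 1–25 (2024)
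4. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
5. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. J. Glob. Optim. **71**, 237–296 (2018)
6. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
7. Gribling, S., de Klerk, E., Vera, J.C.: Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496 (2026)
8. Heijmans-Kuryatnikova, O., Vera, J.C., Zuluaga, L.F.: Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821 (2026)
9. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)
10. Huang, L.: On the complexity of matrix Putinar's Positivstellensätz. SIAM J. Optim. **35** (2025)
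11. Huang, L., Nie, J.: Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241 (2024)
12. Kojima, M., Muramatsu, M.: An extension of sums of squares relaxations to polynomial optimization problems over symmetric cones. Math. Program. **110**, 315–336 (2007)
13. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
14. Laurent, M., Slot, L.: An overview of convergence rates for sum of squares hierarchies in polynomial optimization. arXiv:2408.04417 (2024)
15. Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. **146**, 97–121 (2014)
16. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
17. Scherer, C.W., Hol, C.W.J.: Matrix sum-of-squares relaxations for robust semi-definite programs. Math. Program. **107**, 189–211 (2006)
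18. Shapiro, A., Sun, J.: Some properties of the augmented Lagrangian in cone constrained optimization. Math. Oper. Res. **29**, 479–491 (2004)
19. Sim, C.-K., Zhao, G.: A note on treating a second order cone program as a special case of a semidefinite program. Math. Program. **102**, 609–613 (2005)
20. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity **12**, 167–174 (1996)
21. Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
22. Tran, H.A., Toh, K.-C.: Convergence rates of S.O.S hierarchies for polynomial semidefinite programs. Preprint (2024)
23. Weyl, H.: The Classical Groups. Princeton University Press, Princeton (1939)
24. Zhao, Y., Gan, T.: Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026)
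25. Zhou, J., Chen, J.-S.: On the existence of saddle points for nonlinear second-order cone programming problems. J. Glob. Optim. **62**, 459–480 (2015)
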